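# Honest Confidence Sets for Fixed-Rank Spectral Projectors of Sub-Gaussian Data with Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**—We observe $n$ independent copies of a centered sub-Gaussian vector in $\mathbb R^p$. The target is the spectral projector $\mathbf P$ of the covariance matrix for a set $J$ of consecutive eigenvalues, with $|J|$ fixed. Let $\Gamma$ be the diagonal matrix with entries $2\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$, $i\in J$, $j\notin J$. Even for Gaussian data, a leading projector can be estimated consistently only if $\operatorname{Tr}\Gamma=o(n)$. We show that this condition is sufficient for all sub-Gaussian laws, although the sample projector may then be inconsistent and its bootstrap ball may have vanishing coverage. An estimator based on complex multipliers has risk $O(\operatorname{Tr}\Gamma/n+(\max J/n)^2)$ for every spectrum. Under a lower bound on mixed fourth moments, it yields confidence sets that are asymptotically honest uniformly over all dimensions and spectra. Their level is asymptotically exact, and their squared radius is $O_{\mathbb P}(\operatorname{Tr}\Gamma/n)$, if $\|\Gamma\|_2$ stays away from zero and $(\operatorname{Tr}\Gamma+\max J)/n$ tends to zero faster than a prescribed, arbitrarily slow sequence.

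Let $X,X_1,\dots,X_n$ be i.i.d. centered random vectors in $\mathbb R^p$ with covariance matrix $\mathbf\Sigma$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_p$ and its orthonormal eigenvectors by $\mathbf u_j$. Fix $J=\{j_1,\dots,j_2\}$ and put $m=|J|$. We are interested in

$$\mathbf P\overset{\rm def}{=}\sum_{i\in J}\mathbf u_i\mathbf u_i^\top .$$

For $\mathbf P$ to be well defined, we assume $\lambda_{j_1-1}>\lambda_{j_1}$ and $\lambda_{j_2}>\lambda_{j_2+1}$, where $\lambda_0=\infty$ and $\lambda_{p+1}=0$. These gaps may be arbitrarily small. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Let $\Gamma$ be the diagonal matrix with entries

$$\Gamma_{ij}\overset{\rm def}{=}\frac{2\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\quad i\in J,\ j\notin J,\qquad\text{and let}\qquad \diamondsuit\overset{\rm def}{=}\frac{\operatorname{Tr}\Gamma+j_2}{n}.$$

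Confidence sets for $\mathbf P$ are usually centered at the projector $\hat{\mathbf P}$ of the sample covariance matrix. Koltchinskii and Lounici [1, 2] obtained limit laws for $\|\hat{\mathbf P}-\mathbf P\|_2^2$ for Gaussian data with gap comparable to $\|\mathbf\Sigma\|$ and effective rank $o(n)$. Naumov, Spokoiny and Ulyanov [3, 4] calibrated this loss by a multiplier bootstrap. Their bound, also for Gaussian data, involves the cube of the ratio of $\operatorname{Tr}\mathbf\Sigma$ to the gap. Jirak and Wahl [5] extended the bootstrap to non-Gaussian data under conditions on the relative rank, a sum of terms $\lambda_j/|\lambda_i-\lambda_j|$. They showed in [6] that conditions of this kind cannot be dropped in general for sample eigenvalues and projectors.

The obstruction is that sampling shifts the eigenvalues, possibly by more than the gap. If quadratic forms of $X$ concentrate, nearby eigenvalues are shifted together. Dinh, Le and Ho [7] used this to treat small gaps within a leading block of bounded size. In general, the shift depends on the direction and can reorder the eigenvectors. A similar bias under heterogeneous additive noise is described in [8], where its data-driven correction is left open.

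We remove the shift by giving the weighted covariance matrix of [3] complex weights. The resulting method

(i) needs no condition on the dimension, effective rank, relative rank or gap beyond smallness of $\diamondsuit$;

(ii) allows dependent coordinates and does not require quadratic forms to concentrate around their means;

(iii) attains the Gaussian minimax risk for leading projectors of fixed rank, up to a constant factor and an $O(n^{-2})$ term; and

(iv) detects from the data when $\diamondsuit$ is not small, and so remains valid for every spectrum.

Several ingredients have precedents. Asymmetry reduces eigenvalue bias in [9], and imaginary noise gives unbiased estimators in [10]. Determinants are unbiased under Poisson sampling [11], and characteristic polynomials are used to locate non-Hermitian spectra in [12]. Our radius is computed from balanced half-samples, as in [13, 14]. The main new tool is Lemma 2, which controls the resolvent of the complex-weighted matrix when $\diamondsuit$ is merely a small constant.

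We assume throughout that

$$\mathbb E\exp\langle a,X\rangle\le\exp(K^2a^\top\mathbf\Sigma a/2),\qquad a\in\mathbb R^p. \tag{1}$$

For confidence sets we also use a nondegeneracy condition from [5]: for some $\kappa>0$,

$$\mathbb E\langle X,\mathbf u_i\rangle^2\langle X,\mathbf u_j\rangle^2\ge\kappa\lambda_i\lambda_j,\qquad i\in J,\ j\notin J. \tag{2}$$

Let $w=2e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$. Consequently,

$$\mathbb E\frac{w}{1-wq}=1,\qquad |q|<\tfrac12 . \tag{3}$$

Fix an integer $M\ge1$, a power of two $B\ge2$, and $\alpha\in(0,1)$ such that $\alpha B$ is an integer. Put $\nu=\lfloor(n-n^{2/3})/B\rfloor$. Take $B$ consecutive blocks of the sample whose sizes are independent Poisson variables with mean $\nu$. If the sample is too short, the output is arbitrary. For a block and independent copies $w_j$ of $w$, define

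$$\mathbf\Sigma^\circ\overset{\rm def}{=}\frac1\nu\sum_{j\in\text{block}}w_jX_jX_j^\top .$$

Order its eigenvalues $\lambda_j^\circ$ by decreasing real part. Let $\mathbf P^\circ$ be the Riesz projector for $\{\lambda_j^\circ:j\in J\}$, or zero if ties make it ambiguous. Let $\Theta_b$ be the average of $\operatorname{Re}\mathbf P^\circ$ over $M$ independent draws of the weights in block $b$. Put $\Theta=B^{-1}\sum_b\Theta_b$, and let $\tilde{\mathbf P}$ be a rank-$m$ orthogonal projector nearest to $\Theta$ in the Frobenius norm.

Let $h_0\equiv1,h_1,\dots,h_{B-1}$ be the rows of a Hadamard matrix. Define $\hat\rho$ as the $(\alpha B)$th largest of the numbers

$$\rho_r\overset{\rm def}{=}\Big\|\frac1B\sum_{b}h_r(b)\Theta_b\Big\|_2,\qquad r=1,\dots,B-1 .$$

We next define a test of separation with a parameter $\tau\in[n^{-1/2},1]$. Take one matrix $\mathbf\Sigma^\circ$ from the second block. For $z=x+\mathrm iy$ with $y>0$, put

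$$s^\circ(z)=\operatorname{Tr}\mathbf\Sigma^\circ(z-\mathbf\Sigma^\circ)^{-1},\qquad \Psi^\circ(z)=-\operatorname{Re}s^\circ(z)-\frac{x+|z|}{y}\operatorname{Im}s^\circ(z).$$

A pair $(x,k)$ is *accepted* if $x>0$, exactly $k$ eigenvalues of this matrix have real part greater than $x$, and $\Psi^\circ(z_l)\le\tau n$ at all the points

$$z_l=x+\mathrm iy_l,\qquad y_l=\frac{2^lx}{4\sqrt{\tau n}},\qquad l=0,1,\dots$$

Let $\delta=1/(\tau\sqrt n)$. From one matrix of the first block, compute

$$x_-=(1-\delta)\operatorname{Re}\lambda^\circ_{j_2},\qquad x_+=(1+\delta)\operatorname{Re}\lambda^\circ_{j_1}.$$

The test *passes* if both $(x_-,j_2)$ and $(x_+,j_1-1)$ are accepted. In that case, set

$$\mathscr E_\tau(\alpha)\overset{\rm def}{=}\{\mathbf P':\|\mathbf P'-\Theta\|_2^2\le\hat\rho^2+\sqrt\tau/n\},$$

where $\mathbf P'$ ranges over rank-$m$ orthogonal projectors. Otherwise, $\mathscr E_\tau(\alpha)$ contains all such projectors.

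Below, $c$, $C$ and the constants in $\lesssim$ depend only on $K,\kappa,m,B,M$. The procedure itself uses neither $K$ nor $\kappa$.

**Theorem 1.** *Assume* (1) *and* (2), *and let $n^{-1/2}\le\tau\le1$.*

(a) *For every $p$ and every spectrum,*
$$\mathbb P(\mathbf P\notin\mathscr E_\tau(\alpha))\le\alpha+C\tau^{1/7}.$$

(b) *If $\diamondsuit\le c\tau^2$, then the test passes with probability at least $1-C\tau$, and*
$$|\mathbb P(\mathbf P\notin\mathscr E_\tau(\alpha))-\alpha|\lesssim\tau^{1/7}+\tau^{1/4}\|\Gamma\|_2^{-1/2}.$$

(c) *For all $t>0$, we have $\mathbb P(\hat\rho^2>t\operatorname{Tr}\Gamma/n)\lesssim t^{-1}+\diamondsuit$. The ball of radius $\hat\rho$, used without the test, satisfies*
$$|\mathbb P(\|\Theta-\mathbf P\|_2>\hat\rho)-\alpha|\lesssim\diamondsuit^{1/14}+(\diamondsuit/\|\Gamma\|_2)^{1/3}.$$

Any sequence $\tau\to0$ in the stated range therefore gives asymptotic honesty over all spectra. Since $\|\mathbf P'-\mathbf P''\|_2^2\le2m$ always holds, (b) and (c) also show that, for every spectrum, the squared diameter of $\mathscr E_\tau(\alpha)$ is at most $C\tau^{-2}\diamondsuit$ with probability at least $1-C\tau$.

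**Theorem 2.** *Under* (1) *alone, for every $p$ and every spectrum,*
$$\mathbb E\|\tilde{\mathbf P}-\mathbf P\|_2^2\lesssim\frac{\operatorname{Tr}\Gamma}{n}+\frac{j_2^2}{n^2}.$$

For comparison, let $J=\{1,\dots,m\}$, and let the data be Gaussian with known positive eigenvalues and Haar-distributed eigenvectors. By Wahl [15, Theorem 3], every estimator then has average risk at least $\frac13\min(1,\operatorname{Tr}\Gamma/n)$. It follows that, for $\alpha<1/2$, honest sets whose diameter tends to zero in probability can exist only if $\operatorname{Tr}\Gamma=o(n)$. Indeed, a majority rule applied to $L$ independent such sets gives risk $O(e^{-c_\alpha L})+o(1)$ from $Ln$ observations, and $L$ can be any constant.

The next result shows that the center $\hat{\mathbf P}$ has to be replaced.

**Theorem 3.** *There are laws satisfying* (1) *and* (2) *with $K^2=3/2$ and $\kappa=3/4$ such that, for $J=\{1\}$, we have $\diamondsuit\asymp n^{-1/4}$ and $\|\Gamma\|_2\to\infty$, but $\|\hat{\mathbf P}-\mathbf P\|_2^2\to2$ in probability. For these laws, the coverage of the bootstrap ball of* [3] *with $\mathcal N(1,1)$ weights tends to zero at every fixed level.*

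We begin the proofs with a bound for random determinants.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent random vectors with $\|\langle a,\xi_i\rangle\|_{L^{16}}\le K_0\|a\|$ for all $a$. For complex matrices $T_i$, put $H_{ij}=\xi_i^\top T_i\xi_j$ if $i\ne j$, and $H_{ii}=0$. Then, with an absolute constant $C$,*
$$\|\det H\|_{L^8}\le(CK_0^2\sqrt k)^k\prod_i\|T_i\|_2 .$$

**Proof.** A form that is multilinear in $h$ of the vectors has $L^{16}$ norm at most $K_0^h$ times the Euclidean norm of its coefficients. This follows from Minkowski's inequality, applied to one vector at a time. The norm of the coefficients equals the $L^2$ norm of the form at standard Gaussian vectors.

For disjoint sets $I,I'$ of size $h$, the minor $\det H_{I,I'}$ is multilinear in $2h$ vectors. In the Gaussian case, averaging its squared modulus over $\xi_j$, $j\in I'$, gives $h!$ times the Gram determinant of $T_i^\top\xi_i$, $i\in I$. Hadamard's inequality now yields

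$$\|\det H_{I,I'}\|_{L^{16}}\le K_0^{2h}\sqrt{h!}\prod_{i\in I}\|T_i\|_2 . \tag{4}$$

Number the indices $0,\dots,k-1$. Say that a pair $i\ne j$ has level $l$ if $i$ and $j$ lie in different halves of a dyadic interval of length $2^{l+1}$. Then $2^l<k$. For a permutation $\sigma$ without fixed points, let $l_i$ be the level of $(i,\sigma(i))$ and $l'_j$ the level of $(\sigma^{-1}(j),j)$.

Fix the arrays $(l_i)$ and $(l'_j)$. A permutation has these arrays exactly when, for every ordered pair $(O,O')$ of such halves of length $2^l$, it maps $I=\{i\in O:l_i=l\}$ onto $I'=\{j\in O':l'_j=l\}$. The total contribution of these permutations to $\det H$ is therefore either zero or $\pm\prod\det H_{I,I'}$.

Each $\xi_i$ enters exactly two of these minors. By Finner's generalized Hölder inequality [16], the $L^8$ norm of such a product is at most the product of the $L^{16}$ norms. In (4) we have $\sqrt{h!}\le\prod_{i\in I}2^{l_i/4}\prod_{j\in I'}2^{l'_j/4}$. Summing over the arrays produces the factor $(\sum_{2^l<k}2^{l/4})^{2k}\le(C\sqrt k)^k$. ∎

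From now on, $\mathbf\Sigma$ is taken to be invertible. Its kernel only adds zero eigenvalues to $\mathbf\Sigma^\circ$, which affect none of the arguments. We may assume that $n$ is large, so that $\nu\asymp n$. We also extend the sample to an infinite sequence. This changes the procedure with probability at most $e^{-cn^{1/3}}\lesssim n^{-2}$, which is absorbed in all the bounds. The blocks are then independent. With $\xi_j=\mathbf\Sigma^{-1/2}X_j$, the pairs $(w_j,\xi_j)$ of one block form a Poisson process.

Put

$$W=\frac1\nu\sum_jw_j\xi_j\xi_j^\top-I,\qquad R=(z-\mathbf\Sigma)^{-1},\qquad T=T(z)=\mathbf\Sigma R .$$

Then

$$\frac{\det(z-\mathbf\Sigma^\circ)}{\det(z-\mathbf\Sigma)}=\det(I-TW),\qquad (z-\mathbf\Sigma^\circ)^{-1}=R+R\mathbf\Sigma^{1/2}W(I-TW)^{-1}\mathbf\Sigma^{1/2}R. \tag{5}$$

By (1) and the singular value decomposition, every complex matrix $A$ satisfies

$$\|\xi^\top A\xi\|_{L^8}\lesssim\|A\|_1,\qquad \|\operatorname{Tr}AW\|_{L^2}\lesssim\|A\|_1/\sqrt\nu . \tag{6}$$

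**Lemma 2.** *Let $\mathcal C\subset\mathbb C$ be a point or a union of at most $2m+2$ circular arcs and lines. Suppose that $\lambda_j/|z-\lambda_j|\le t_j$ on $\mathcal C$, that $\sum_j(t_j+t_j^2)\le D$, and that $1\le D\le c\nu$. Then there is an event $\mathcal A$, depending only on the block, its weights and auxiliary randomness, with $\mathbb P(\mathcal A^c)\lesssim D^2/\nu^2$ and the following properties.*

(a) *On $\mathcal A$, the matrix $\mathbf\Sigma^\circ$ has no eigenvalue on $\mathcal C$. It has as many eigenvalues as $\mathbf\Sigma$ inside each closed contour in $\mathcal C$ and to the right of each vertical line in $\mathcal C$.*

(b) *For all $z\in\mathcal C$ and all complex matrices $A$,*
$$\big\|\mathbf 1_{\mathcal A}\operatorname{Tr}A[W(I-TW)^{-1}-W]\big\|_{L^2}\lesssim\frac{\sqrt D}{\nu}\|A\|_1 .$$

**Proof.** *Step 1: reduction to bounded vectors.* Let $Y=\sum_jt_j\langle\xi,\mathbf u_j\rangle^2$. By [17],

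$$\mathbb P\big(Y>K^2(2D+3\sqrt D\,x)\big)\le e^{-x},\qquad x>0.$$

Hence $\varepsilon=\mathbb EY\mathbf 1\{Y>\nu/4\}\lesssim\nu e^{-c\sqrt\nu}$.

Modify the intensity measure on $\{Y>\nu/4\}$ by multiplying $\xi$ by $\sqrt{\nu/(4Y)}$ and its mass by $4Y/\nu$. This preserves the integral of $\xi\xi^\top$ exactly and does not increase higher absolute moments. The removed mass and the added mass are both at most $4\varepsilon$. The two Poisson processes can thus be coupled to coincide with probability at least $1-C\nu^{-2}$.

The new total mass is $\vartheta\nu$ with $1\le\vartheta\le2$. Replacing $\nu$ by $\vartheta\nu$ and $\xi$ by $\sqrt\vartheta\,\xi$ leaves $W$ and $Y/\nu$ unchanged. We may therefore assume that

$$\mathbb E\xi\xi^\top=I,\qquad\|\langle a,\xi\rangle\|_{L^{16}}\lesssim\|a\|,\qquad Y\le\nu/4.$$

The vector $\xi$ is now bounded, which justifies the interchanges of sums, derivatives and expectations below.

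*Step 2: an exact expansion.* Let $\mathcal T$ be the convex set of complex matrices that are diagonal in the basis $(\mathbf u_j)$ and satisfy $|T_{jj}|\le t_j$. For $T$ in a neighborhood of $\mathcal T$, define

$$q_j=\frac{\xi_j^\top T\xi_j}{\nu},\quad v_j=\frac{w_j}{1-w_jq_j},\quad \Phi=\frac{e^{-\operatorname{Tr}T}}{\prod_j(1-w_jq_j)},\quad G(T)=\Phi\det(I-TW).$$

On $\mathcal T$ we have $|q_j|\le1/4$ and $|v_j|\le4$. By (3), $\mathbb E(v\mid\xi)=1$. The generating functional of the Poisson process then gives

$$\mathbb E\Phi=\exp(-\operatorname{Tr}T+\nu\,\mathbb Evq)=1.$$

The matrices $Z_j=w_jT\xi_j\xi_j^\top/\nu$ have rank at most one, and the determinant is affine along such directions. For a fixed matrix $Z$, Taylor's formula therefore reads

$$\det\Big(Z-\sum_jZ_j\Big)=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{i_1,\dots,i_k\ \rm distinct}d^k\!\det(Z)[Z_{i_1},\dots,Z_{i_k}].$$

Multiply by $\Phi$ and apply the multivariate Mecke formula [18]. Each argument of the differential is replaced by $T\,\mathbb Ev\xi\xi^\top=T$. Thus

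$$\mathbb E\,\Phi\det\Big(Z-\sum_jZ_j\Big)=\det(Z-T).$$

Now add $k$ fixed points $(w_i,\xi_i)$, $i\le k$, to the process, and take $Z=I+T-\sum_{i\le k}Z_i$. The expectation of $G$ becomes

$$\frac{\det(I-\sum_{i\le k}Z_i)}{\prod_{i\le k}(1-w_iq_i)}=\det\big(I_k-\nu^{-1}\operatorname{diag}(v_i)H\big),$$

where $H$ is as in Lemma 1 with all $T_i=T$. Expanding in principal minors, we find that the expected $k$th add-one-point difference of $G$ is

$$g_k(T)=(-\nu)^{-k}v_1\cdots v_k\det H .$$

In particular, $g_1=0$. These expected differences are the kernels of the Wiener–Itô expansion [18], so

$$G(T)=1+\sum_{k\ge2}\frac{I_k(g_k(T))}{k!}. \tag{7}$$

Here $I_k$ is the compensated multiple Poisson integral. It satisfies $\|I_k(f)\|_{L^2}^2\le k!\nu^k\|f\|_{L^2}^2$, where norms of kernels refer to independent copies of $(w,\xi)$. The directional derivative $\partial_AG$ has the analogous expansion with kernels $\partial_Ag_k$.

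We have $\partial_Av_i=v_i^2\,\xi_i^\top A\xi_i/\nu$. Also, $\partial_A\det H$ is a sum of $k$ determinants, in each of which one $T_i$ is replaced by $A$. Lemma 1 and (6) give, for $T\in\mathcal T$,

$$\|g_k\|_{L^4}\le\Big(\frac{C\sqrt{kD}}\nu\Big)^k,\qquad \|\partial_Ag_k\|_{L^4}\le\Big(\frac{C\sqrt{kD}}\nu\Big)^k\Big(\frac{\|A\|_2}{\sqrt D}+\frac{\|A\|_1}{D}\Big). \tag{8}$$

Since $k^k\le e^kk!$, the $k$th term of (7) has $L^2$ norm at most $(CD/\nu)^{k/2}$. Summing the corresponding bounds for the derivative gives

$$\|\partial_AG(T)\|_{L^2}\lesssim\sqrt D\,\|A\|_1/\nu . \tag{9}$$

*Step 3: uniformity on $\mathcal C$.* We claim that

$$\Big\|\sup_{z\in\mathcal C}|G(T(z))-1|\Big\|_{L^2}\lesssim D/\nu . \tag{10}$$

It suffices to treat one arc or line. Its image under $z\mapsto\lambda_j/(z-\lambda_j)$ is a circular arc or segment inside a disc of radius $t_j$, and so has length at most $2\pi t_j$. Weight these lengths by $1+t_j$, and let $\theta\in[0,1]$ be proportional to the accumulated weighted length. Writing $T_\theta$ for the corresponding matrix, we obtain

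$$\|T_\theta-T_{\theta'}\|_1+\|T_\theta-T_{\theta'}\|_2^2\lesssim D|\theta-\theta'|.$$

By (8) and the convexity of $\mathcal T$, the kernel $f=g_k(T_\theta)-g_k(T_{\theta'})$ satisfies

$$\|f\|_{L^4}\le(C\sqrt{kD}/\nu)^k\min\big(|\theta-\theta'|^{1/2},\ \sqrt D\,|\theta-\theta'|\big). \tag{11}$$

The product formula [19] states that

$$I_k(f)^2=\sum_{r=0}^kr!\binom kr^2\sum_{l=0}^r\binom rlI_{2k-r-l}(f\star_r^lf).$$

The kernel $f\star_r^lf$ is obtained from $f\otimes f$ by identifying $r$ pairs of variables and integrating out $l$ of them. Our $f$ is holomorphic in each $w_i$ on $|w_i|\le2$ and vanishes at $w_i=0$. Since $\mathbb Ew^j=0$ for $j\ge2$, all terms with $l\ge1$ vanish.

Moreover, $\|f\star^0_rf\|_{L^2}\le\|f\|_{L^4}^2$ and $(2k-r)!\le4^kk^r((k-r)!)^2$. For $k\le\nu$, it follows that

$$\|I_k(f)\|_{L^4}^2\le\sum_rr!\binom kr^2\sqrt{(2k-r)!\,\nu^{2k-r}}\,\|f\|_{L^4}^2\le4^kk!\,\nu^k\|f\|_{L^4}^2 .$$

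For $k\le\nu$, apply Kolmogorov's chaining inequality in $L^4$ with the first bound in (11). For $k>\nu$, apply it in $L^2$ with the second bound, noting that $D\le k$. In both cases, the supremum over $\theta$ of the modulus of the $k$th term of (7) has $L^2$ norm at most $(CD/\nu)^{k/2}$. Summing over $k\ge2$ and using the continuity of $G$ proves (10).

*Step 4: conclusion.* Let $\mathcal A$ be the event that the coupling succeeds and $|G-1|\le1/2$ on $\mathcal C$. By (10), it has the required probability. On $\mathcal A$, the function

$$\operatorname{Log}G+\operatorname{Tr}T+\sum_j\operatorname{Log}(1-w_jq_j)$$

is a continuous logarithm of $\det(I-TW)$ on $\mathcal C$ that vanishes at infinity. The argument principle and (5) give (a).

Differentiating $\log G$ gives

$$\operatorname{Tr}A[W(I-TW)^{-1}-W]=\frac1\nu\sum_j(v_j-w_j)\,\xi_j^\top A\xi_j-\frac{\partial_AG}{G}.$$

The sum is centered by (3), and $|v-w|\le8|q|$. By (6), the first term has $L^2$ norm at most $CD\nu^{-3/2}\|A\|_1$. Together with (9), this proves (b). ∎

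We now pass to projectors. Define the linear map

$$\mathcal L(S)=\sum_{i\in J,\,j\notin J}\frac{S_{ij}}{\lambda_i-\lambda_j}(\mathbf u_i\mathbf u_j^\top+\mathbf u_j\mathbf u_i^\top),\qquad S_{ij}=\mathbf u_i^\top S\mathbf u_j .$$

Since $\mathcal L(\mathbf\Sigma)=0$, the matrix $\psi(X)=\mathcal L(XX^\top)$ is centered. Applying Hölder's inequality for each $i\in J$ gives, for symmetric $S$,

$$\|\operatorname{Tr}S\psi(X)\|_{L^4}\lesssim|S|_\Gamma,\qquad |S|_\Gamma^2\overset{\rm def}{=}\sum_{i\in J,\,j\notin J}\Gamma_{ij}|S_{ij}|^2. \tag{12}$$

Let $U$ have columns $\mathbf u_i$, $i\in J$, and let $Q=I-\mathbf P$. Put

$$V=U^\top\mathbf P^\circ U,\quad F=Q\mathbf P^\circ U,\quad F_1=\mathcal L(\mathbf\Sigma^\circ)U,\quad \Lambda=\sum_{i\in J,\,j\notin J}\Gamma_{ij}\mathbf u_j\mathbf u_j^\top.$$

Then $\operatorname{Tr}\Lambda=\operatorname{Tr}\Gamma$ and $\|\Lambda\|_2\lesssim\|\Gamma\|_2$.

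**Lemma 3.** *Let $\diamondsuit\le c$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim\diamondsuit^2+\operatorname{Tr}\Gamma/n$ on which $\mathbf P^\circ$ has rank $m$, $\|V-I\|_2\le1/2$ and $\|F\|_2\le1$. For all $a\in\mathbb C^p$,*

$$\mathbb E\|a^\top F_1\|^2\lesssim\frac{\|\Lambda^{1/2}a\|^2}{n},\qquad \mathbb E\mathbf 1_{\mathcal G}\|a^\top(F-F_1)\|^2\lesssim\diamondsuit\frac{\|\Lambda^{1/2}a\|^2}{n}, \tag{13}$$

$$\mathbb E\mathbf 1_{\mathcal G}\|V-I\|_2^2\lesssim\diamondsuit\,(1+\|\Gamma\|_2)/n. \tag{14}$$

**Proof.** The first bound follows from (12).

For $i\in J$, let $d_i$ be the distance from $\lambda_i$ to $\{0\}\cup\{\lambda_j:j\notin J\}$. Note that $|d_i-d_l|\le|\lambda_i-\lambda_l|$ for $i,l\in J$. For $j\notin J$, let $d_j$ be the distance from $\lambda_j$ to $\{\lambda_i:i\in J\}$. Let $\gamma$ be the boundary of the union of the discs $|z-\lambda_i|\le d_i/4$, $i\in J$. Let $\mathcal C$ consist of $\gamma$ and the lines

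$$\operatorname{Re}z=\lambda_{j_2}-d_{j_2}/2,\qquad\operatorname{Re}z=\lambda_{j_1}+d_{j_1}/2.$$

The contour $\gamma$ has at most $2m$ arcs and lies between the lines. On $\mathcal C$ we have $|z-\lambda_j|\ge d_j/4$ for every $j$. The ratios $\lambda_j/d_j$ are bounded as follows.

- If $j>j_2$, both $\lambda_j/d_j$ and its square are at most $\Gamma_{j_2j}$.
- If $j<j_1$, both are at most $2+\Gamma_{j_1j}$.
- If $j\in J$, both are at most $4+\|\Gamma\|$, as one sees by separating the cases $d_j\ge\lambda_j/2$ and $d_j<\lambda_j/2$.

Thus Lemma 2 applies with $D=Cn\diamondsuit$. By part (a), on $\mathcal A$ the eigenvalues inside $\gamma$ are exactly $\lambda_j^\circ$, $j\in J$. Integrating (5) gives

$$\mathbf P^\circ-\mathbf P-\mathcal L(\mathbf\Sigma^\circ)=\frac1{2\pi\mathrm i}\oint_\gamma R\mathbf\Sigma^{1/2}[W(I-TW)^{-1}-W]\mathbf\Sigma^{1/2}R\,dz. \tag{15}$$

Consider the part of $\gamma$ on the circle around $\lambda_l$. Its length is at most $2d_l$, and on it $|z-\lambda_j|\ge\frac34|\lambda_l-\lambda_j|$ for $j\notin J$. For $i\in J$, we have

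$$d_l\le d_i+|\lambda_i-\lambda_l|\le5|z-\lambda_i|+d_l/4,\qquad \lambda_i\le2\lambda_l+|z-\lambda_i|.$$

Hence, on this part of $\gamma$,

$$\|\mathbf\Sigma^{1/2}RQa\|\lesssim\|\Lambda^{1/2}a\|/\sqrt{\lambda_l},\qquad \|\mathbf\Sigma^{1/2}R\mathbf u_i\|\lesssim\sqrt{\lambda_l}/d_l .$$

Take bilinear forms in (15), and apply Minkowski's inequality and Lemma 2(b) with rank-one $A$. Since $\lambda_l^2/d_l^2\le4+\|\Gamma\|$, we obtain (13) and (14) with $\mathcal A$ in place of $\mathcal G$. Finally, set $\mathcal G=\mathcal A\cap\{\|V-I\|_2\le1/2,\ \|F\|_2\le1\}$ and use Markov's inequality. ∎

**Proof of Theorem 2.** If $\diamondsuit>c$, the claim is trivial. Otherwise we use Lemma 3. On $\mathcal G$, the matrix $\mathbf P^\circ$ is complex symmetric, idempotent and of rank $m$. Therefore

$$I-V=V^{-1}F^\top F,\qquad Q\mathbf P^\circ Q=FV^{-1}F^\top . \tag{16}$$

It follows that $\|\mathbf P^\circ-\mathbf P\|_2\lesssim\|F\|_2$ on $\mathcal G$. Let $\mathcal G_*$ be the intersection of the $BM$ events $\mathcal G$, and put $e_b=\Theta_b-\mathbf P$. By (13),

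$$\mathbb E\mathbf 1_{\mathcal G_*}\|e_b\|_2^2\lesssim\operatorname{Tr}\Gamma/n. \tag{17}$$

On $\mathcal G_*$, use $\|\tilde{\mathbf P}-\mathbf P\|_2\le2\|\Theta-\mathbf P\|_2$. On its complement, the loss is at most $2m$. It remains to note that $\diamondsuit^2\lesssim\operatorname{Tr}\Gamma/n+j_2^2/n^2$. ∎

**Proof of Theorem 1.** We may assume that $\tau$ is small.

*Step 1: calibration of the ball.* Suppose that $\diamondsuit\le c$, since (c) is trivial otherwise. The bound on $\hat\rho$ follows from (17). Put $\rho_0=\|\Theta-\mathbf P\|_2$. Then

$$\rho_0^2-\rho_r^2=B^{-2}\sum_{a\ne b}(1-h_r(a)h_r(b))\operatorname{Tr}e_ae_b .$$

The terms with $a=b$ have canceled. Thus $f=n(\rho_0^2-\hat\rho^2)$ is a positively homogeneous Lipschitz function of the numbers $n\operatorname{Tr}e_ae_b$, $a<b$. Let $\ell_b$ be the average of $\operatorname{Re}\mathcal L(\mathbf\Sigma^\circ)$ over the $M$ draws in block $b$. Let $f_1$ be the value of $f$ when each $e_b$ is replaced by $\ell_b$.

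Let primes denote the quantities from another block, or their complex conjugates. By (16),

$$\operatorname{Tr}(\mathbf P^\circ-\mathbf P)(\mathbf P^{\circ\prime}-\mathbf P)=\operatorname{Tr}(V-I)(V'-I)+2\operatorname{Tr}F^\top F'+\operatorname{Tr}V^{-1}F^\top F'V'^{-1}F'^\top F.$$

The corresponding trace for the linear parts is $2\operatorname{Tr}F_1^\top F_1'$. By independence, (13) can be applied to each block in turn. This gives

$$\mathbb E\mathbf 1_{\mathcal G_*}\|F^\top F'\|_2^2\lesssim\frac{\|\Gamma\|_2^2}{n^2},\qquad \mathbb E\mathbf 1_{\mathcal G_*}\|F^\top F'-F_1^\top F_1'\|_2^2\lesssim\diamondsuit\frac{\|\Gamma\|_2^2}{n^2}.$$

Combining these bounds with (14), we get

$$\mathbb E\mathbf 1_{\mathcal G_*}|f-f_1|\lesssim\sqrt\diamondsuit\,\|\Gamma\|_2+\diamondsuit,\qquad\mathbb P(\mathcal G_*^c)\lesssim\diamondsuit. \tag{18}$$

If $\Gamma=0$, then $f_1=0$. Otherwise, we claim that

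$$|\mathbb P(f_1>t\|\Gamma\|_2)-\alpha|\lesssim\sqrt{|t|}+n^{-1/14},\qquad t\in\mathbb R. \tag{19}$$

Each $\ell_b$ is an average of $\nu$ i.i.d. centered compound Poisson matrices satisfying the bound (12). Replace these, one at a time, by Gaussian matrices with the same covariance. By the inequalities of Rosenthal and Minkowski, every intermediate average $\ell$ satisfies $\||\ell|_\Gamma\|_{L^4}\lesssim\|\Gamma\|_2/\sqrt n$.

The vector $(n\operatorname{Tr}\ell_a\ell_b/\|\Gamma\|_2)_{a<b}$ is affine in the summand being replaced. By (12), the contribution of that summand has third absolute moment $O(n^{-3/2})$. Lindeberg's argument shows that the expectation of an indicator smoothed at scale $\epsilon$ changes in total by $O(n^{-1/2}\epsilon^{-3})$.

For Gaussian $\ell_b$, the matrices $B^{-1}\sum_bh_r(b)\ell_b$, $r=0,\dots,B-1$, are i.i.d. Hence $\mathbb P(f_1>0)=\alpha$. By (2), the covariance operator of $\psi(X)$ has diagonal entries at least $\kappa\Gamma_{ij}$. Each $n(\rho_0^2-\rho_r^2)$ is then a quadratic Gaussian polynomial with standard deviation at least $c\|\Gamma\|_2$. The Carbery–Wright inequality [20] gives $\mathbb P(|f_1|\le t\|\Gamma\|_2)\lesssim\sqrt t$ for $t>0$. Taking $\epsilon=n^{-1/7}$ proves (19).

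Part (c) follows from (18), Markov's inequality and (19) with $t=\pm(\sqrt\diamondsuit+\diamondsuit/\|\Gamma\|_2)^{2/3}$.

If $\diamondsuit\le C\tau$, we take $t=-\tau^{1/3}$ instead. Since $n^{-1/14}\le\tau^{1/7}$,

$$\mathbb P(f>\sqrt\tau)\le\mathbb P(f_1>-\tau^{1/3}\|\Gamma\|_2)+\mathbb P(|f-f_1|>\tau^{1/3}\|\Gamma\|_2+\sqrt\tau)\le\alpha+C\tau^{1/7}. \tag{20}$$

This also holds when $\Gamma=0$. If $\diamondsuit\le c\tau^2$, the choice $t=2\sqrt\tau(1+\|\Gamma\|_2^{-1})$ similarly gives

$$\mathbb P(f>\sqrt\tau)\ge\alpha-C\tau^{1/7}-C\tau^{1/4}\|\Gamma\|_2^{-1/2}. \tag{21}$$

*Step 2: the test rarely passes when $\diamondsuit$ is large.* The population version of $\Psi^\circ$ is

$$\Psi(z)=\sum_j\frac{\lambda_j(\lambda_j+|z|)}{|z-\lambda_j|^2}.$$

We use this formula for real $z$ as well. The function $\Psi$ dominates $\|T(z)\|_1$, $\|T(z)\|_2^2$ and

$$\beta(z)=\|zT'(z)\|_1=\sum_j\frac{|z|\lambda_j}{|z-\lambda_j|^2}.$$

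Taking the logarithmic derivative of the first identity in (5) gives

$$s^\circ(z)-\operatorname{Tr}T(z)=-\operatorname{Tr}zT'(z)W(I-TW)^{-1}.$$

Whenever Lemma 2 applies at $z=x+\mathrm iy$, part (b) and (6) therefore yield

$$\|\mathbf 1_{\mathcal A}(\Psi^\circ(z)-\Psi(z))\|_{L^2}\lesssim\frac{|z|\,\beta(z)}{y\sqrt n}. \tag{22}$$

Condition on the first block, so that the tested pair $(x,k)$ is fixed, and suppose that $x>0$. There are two cases.

In the first case, $\Psi(z_l)>2\tau n$ for some $l$. Take the largest such $l$. Then $\Psi(z_l)\le4\Psi(z_{l+1})\le8\tau n$. Apply Lemma 2 at the single point $z_l$ with $D=16\tau n$. Since $|z_l|/y_l\lesssim\sqrt{\tau n}$, the right side of (22) is $O(\tau^{3/2}n)$. By Chebyshev's inequality, the pair is accepted with probability $O(\tau)$.

In the second case, $\Psi(z_0)\le2\tau n$. An eigenvalue within distance $y_0$ of $x$ would alone contribute more than $2\tau n$ to $\Psi(z_0)$. There is thus no such eigenvalue, and $\Psi(x)\le2\Psi(z_0)\le4\tau n$. Lemma 2(a), applied to the line $\operatorname{Re}z=x$, shows that the eigenvalue count is correct with probability $1-O(\tau^2)$.

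Consequently, outside an event of probability $O(\tau)$, acceptance of $(x,k)$ implies

$$\lambda_{k+1}<x<\lambda_k,\qquad\Psi(x)\le4\tau n. \tag{23}$$

The ratio $\lambda\lambda_j/(\lambda-\lambda_j)^2$ increases as $\lambda$ approaches $\lambda_j$. Also, every eigenvalue above $x$ contributes at least one to $\Psi(x)$. If (23) holds for both tested pairs, then

$$n\diamondsuit\le(2m+1)(\Psi(x_-)+\Psi(x_+))\le8(2m+1)\tau n .$$

Hence, when $\diamondsuit>8(2m+1)\tau$, the set $\mathscr E_\tau(\alpha)$ contains all projectors with probability $1-O(\tau)$. For smaller $\diamondsuit$, we use (20). This proves (a).

*Step 3: the test passes when $\diamondsuit\le c\tau^2$.* For $i\in J$ we have $\lambda_i/d_i\lesssim\sqrt{n\diamondsuit}$. If $c$ is small enough, then $d_i\ge4\delta\lambda_i$, and in particular $\delta\le1/4$.

Let $i\in\{j_1,j_2\}$. Call $x$ *admissible* if $|x-\lambda_i|\le2\delta\lambda_i$ and $|x-\lambda_l|\ge\delta\lambda_i/(8m)$ for all $l\in J$. For such $x$, we have $|x-\lambda_j|\ge|\lambda_i-\lambda_j|/2$ when $j\notin J$. Therefore

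$$\Psi(x)\lesssim n\diamondsuit+\delta^{-2}\lesssim\tau^2n.$$

Each of the two intervals of length $\delta\lambda_i/2$ with endpoint $\lambda_i$ contains an admissible point. Apply Lemma 2(a) to the first block and the vertical lines through these points. With probability $1-O(\tau^4)$, it gives $|\operatorname{Re}\lambda_i^\circ-\lambda_i|\le\delta\lambda_i/2$. On this event, $x_-$ and $x_+$ are admissible and lie in the correct gaps.

Condition on such a point $x$, and apply Lemma 2 to the second block and the line $\operatorname{Re}z=x$. The count is correct on $\mathcal A$, and $\Psi(z_l)\le\frac32\Psi(x)\le\tau n/2$ for all $l$. Furthermore,

$$\sum_{l:\,y_l\le x}\frac{|z_l|\beta(z_l)}{y_l}\lesssim\sqrt{\tau n}\,\Psi(x),$$

$$\sum_{l:\,y_l>x}\frac{|z_l|\beta(z_l)}{y_l}\lesssim\sum_j\sum_{l:\,y_l>x}\frac{y_l\lambda_j}{y_l^2+\lambda_j^2}\lesssim\sum_j\min\Big(1,\frac{\lambda_j}x\Big)\le\Psi(x).$$

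By (22), the variable $\mathbf 1_{\mathcal A}\sup_l|\Psi^\circ(z_l)-\Psi(z_l)|$ has $L^2$ norm $O(\tau^{5/2}n)$. The test thus passes with probability $1-O(\tau^3)$. Together with (20) and (21), this proves (b). ∎

**Proof of Theorem 3.** Let $d=\lfloor n^{3/4}\rfloor$, $p=d+2$ and $\lambda_2=1-n^{-1/3}$. Let $(\eta^2,\zeta^2)$ equal $(3/2,1/2)$ or $(1/2,3/2)$ with equal probabilities. With independent random signs $\epsilon_j$, put

$$X=\big(\eta\epsilon_1,\ \sqrt{\lambda_2}\,\zeta\epsilon_2,\ \tfrac12\zeta\epsilon_3,\dots,\tfrac12\zeta\epsilon_p\big)^\top .$$

Then $\mathbf\Sigma=\operatorname{diag}(1,\lambda_2,\frac14,\dots,\frac14)$, and (1) and (2) hold with the stated constants. We have $\operatorname{Tr}\Gamma\asymp n^{3/4}$ and $\|\Gamma\|_2\asymp n^{2/3}$.

Let $S=n^{-1}\sum_j\omega_jX_jX_j^\top$, where either $\omega_j\equiv1$ or the $\omega_j$ are i.i.d. $\mathcal N(1,1)$. Since $\|X\|^2\lesssim d$, the matrix Bernstein and Gaussian series inequalities [21] give $\|S-\mathbf\Sigma\|=o_{\mathbb P}(1)$. Split $S$ into a $2\times2$ block $S_0$, a $d\times d$ block $S_1$ and a $d\times2$ block $N$. Then $S_0=I+o_{\mathbb P}(d/n)$.

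Condition on everything except the last $d$ signs of each observation. The rows of $N$ become i.i.d. Rademacher sums. Since $\mathbb E\eta^2\zeta^2=3/4$ and $\mathbb E\zeta^4=5/4$, their covariance is

$$\frac{\mathbb E\omega_1^2}{4n}\Big(\operatorname{diag}\big(\tfrac34,\tfrac54\big)+o_{\mathbb P}(1)\Big).$$

By the inequalities of Khintchine and Chebyshev, $N^\top N/d$ has the same expansion. The largest eigenvalue $\hat\lambda$ of $S$ tends to one, so

$$S_0+N^\top(\hat\lambda-S_1)^{-1}N=I+\frac{d\,\mathbb E\omega_1^2}{3n}\Big(\operatorname{diag}\big(\tfrac34,\tfrac54\big)+o_{\mathbb P}(1)\Big).$$

The matrix $\hat\lambda-S$ is positive semidefinite, and so is its Schur complement. Hence the first two coordinates of the leading eigenvector of $S$ form a leading eigenvector of the displayed matrix. The remaining coordinates have norm $o_{\mathbb P}(1)$.

For both choices of weights, the leading projector of $S$ therefore tends to $\mathbf u_2\mathbf u_2^\top$ in probability. The bootstrap radius tends to zero, while $\|\hat{\mathbf P}-\mathbf P\|_2^2\to2$. ∎

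We close with the limits of these results. The constants depend on the rank $m$, and projectors of growing rank are not covered. The exponents in Theorem 1 come from a simple smoothing argument, and we do not claim that they are optimal. Exactness of the level is not proved when $\|\Gamma\|_2$ is as small as $\diamondsuit$, although the honesty bound in Theorem 1(a) and the risk bound in Theorem 2 still hold in that case.
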